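# Sharp Boundary Sampling Error of the Deep Ritz Method for Dirichlet Problems in Dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep Ritz method (DRM) imposes a Dirichlet condition by a penalty evaluated at $M$ random boundary points. We determine the resulting error for $-\Delta u+wu=f$ on smooth domains in dimension $d\ge3$, for logistic or tanh networks of fixed depth at least four with $n$ nonzero weights. We assume that the interior energy is integrated accurately, that $M\ge n\log^4n$, that the weight bound lies between $n^2M$ and a fixed power of $n$, and that the penalty parameter $\beta$ lies between a fixed negative power of $n$ and $1/\log n$. If the solution is smooth and its normal derivative is not identically zero, then with probability close to one every global minimizer has $H^1$ error of exact order
$$\beta+(n/M)^{\frac{d}{2(d-1)}},$$
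with no logarithmic factor. It follows that $\epsilon^{-(d+2-2/d)}$ boundary points give accuracy $O(\epsilon)$ for all bounded sources, and that within the stated range of parameters this is optimal up to one logarithm. For sources in $L^2$, the worst-case error has order $(n/M)^{1/(d-1)}$ whenever this term dominates the approximation error and $\beta\log n$.

## 1. Introduction

Neural networks need no mesh, which makes them attractive trial functions for partial differential equations in high dimension. In the deep Ritz method of E and Yu [2], the energy of an elliptic problem is replaced by a Monte Carlo average and minimized over a class of networks. A Dirichlet condition is added as a penalty, and the penalty is sampled as well.

The boundary condition therefore reaches the solver through finitely many points. A finite set has zero capacity, so a sufficiently rich trial class can vanish on it at almost no cost in energy. How well the condition is enforced depends on a competition between the number of points and the size of the network.

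### 1.1 Related works and contributions

Jiao, Lai, Lo, Wang and Yang [1] analyze DRM with sparse logistic and tanh networks. They use equally many interior and boundary samples, and obtain $H^1$ accuracy $O(\epsilon)$ for the Dirichlet problem from $\epsilon^{-Cd\log(d+1)/(1-\mu)}$ of each, where $\mu\in(0,1)$. For $\mathrm{ReLU}^2$ networks with bounded values and gradients, Duan et al. [3] need $\epsilon^{-3(d+2)}$ samples, up to logarithms. Both bounds on the statistical error deteriorate as the penalty is strengthened.

Müller and Zeinhofer [4] treat the penalty for arbitrary trial classes with exact integrals, and show that the bias $\beta$ is sharp. Lu et al. [5] prove fast rates and minimax lower bounds when the trial functions satisfy the boundary condition exactly. Xu, Li and Huang [6] refine the fast rates and indicate an extension to Robin conditions. On the negative side, Rivera et al. [7] exhibit overfitting of quadrature points numerically, and Langer [8] proves non-uniqueness of discrete minimizers when the width is unrestricted. We know of no earlier matching bounds for the error caused by sampling the boundary.

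**How many boundary points does a network with $n$ weights need, and how far can the number prescribed in [1] be reduced?**

We answer this for the network class $\mathcal N_\rho(\mathcal D,n,B)$ of [1], with depth $\mathcal D$, at most $n$ nonzero weights and weight bound $B$. We fix $d\ge3$, $\mathcal D\ge4$ and $A\ge4$, and assume
$$n\log^4n\le M,\qquad n^2M\le B\le n^A,\qquad n^{-A}\le\beta\le1/\log n. \tag{H}$$
The interior energy is integrated exactly or, for bounded sources, with polynomially many samples (Lemma 3.2). Our results are the following.

- Suppose the solution $u_D$ is smooth and $\partial_\nu u_D\not\equiv0$. For each $\delta>0$ and large $n$, with probability at least $1-\delta$, every global minimizer $\hat u$ satisfies
$$\|\hat u-u_D\|_{H^1(\Omega)}\asymp\beta+(n/M)^{\frac d{2(d-1)}}.$$
The same holds for bounded sources and approximate minimizers, as long as the approximation and optimization errors are small compared with this quantity (Theorem 6.1). The sampling term does not depend on $\beta$, and its exponent exceeds $1/2$.

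- For bounded sources, $M=\epsilon^{-(d+2-2/d)}$ suffices for accuracy $O(\epsilon)$. No choice of parameters obeying (H) reaches accuracy $\epsilon$ uniformly over such sources with fewer than $c\,\epsilon^{-(d+2-2/d)}/\log(1/\epsilon)$ points (Corollary 6.3). For the architecture prescribed in [1], with depth at least four, the required order is $n\epsilon^{-2(d-1)/d}$ (Remark 6.1).

- If the solution is only known to be bounded in $H^2$, the worst-case error has the larger order $(n/M)^{1/(d-1)}$, in the range where this term dominates (Theorem 6.2).

Table 1 compares these results with earlier ones.

| Paper | Networks | Boundary term | Boundary points for accuracy $\epsilon$ |
|---|---|---|---|
| [1] | logistic, tanh | sampled | $\epsilon^{-Cd\log(d+1)/(1-\mu)}$ suffice |
| [3] | $\mathrm{ReLU}^2$ | sampled | $\epsilon^{-3(d+2)}$ suffice, up to logarithms |
| [4] | arbitrary | exact | not considered |
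| This paper | logistic, tanh, under (H) | sampled | $\epsilon^{-(d+2-2/d)}$ suffice, and are needed up to a logarithm |

*Table 1. The penalized Dirichlet problem with bounded source.*

The exponent has a simple origin. Put
$$r=(n/M)^{1/(d-1)}.$$
A boundary patch of radius $r$ contains about $n$ samples. With $O(1)$ weights per sample, a network can stay pinned to zero in tiny holes around these points and detach from the rest of the patch. This lowers the energy by about $r^d$ and moves the function by about $r^{d/2}$ in $H^1$. The main step of the proof is a trace inequality for sampled networks (Lemma 5.1). It shows that no network gains more than this one, up to constants, and that a comparable gain forces a comparable error.

Holes of small capacity are classical in homogenization [10], and the scaling $r^d$ is that of Griffith's crack energy [11]. Our counting argument starts from the $\epsilon$-net principle [12].

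Section 2 fixes the network class, and Section 3 describes the method and rewrites its loss. Sections 4 and 5 treat the approximation and statistical errors. Section 6 contains the main theorems, and Section 7 concludes.

## 2. Neural Network

A network of depth $\mathcal D$ computes
$$x\mapsto A_{\mathcal D}\,\rho\big(\cdots\rho(A_1x+b_1)\cdots\big)+b_{\mathcal D},$$
where $\rho$ is the logistic function or $\tanh$. The entries of the $A_\ell$ and $b_\ell$ are its weights. We write $\mathcal P=\mathcal N_\rho(\mathcal D,n,B)$ for the scalar networks with at most $n$ nonzero weights, each of modulus at most $B$.

**Lemma 2.1.** *Let $n\ge2$, $B\ge1$ and $0<\eta<1$. Every $u\in\mathcal P$ has $\|u\|_{C^1([0,1]^d)}\le C(nB)^{\mathcal D}$. Moreover, $\mathcal P$ contains an $\eta$-net in $C^1([0,1]^d)$ whose cardinality has logarithm at most $Cn\log(nB/\eta)$.*

*Proof.* Delete the neurons with no nonzero outgoing weight and pad with zeros, so that each hidden layer has $n$ neurons. There are at most $(Cn^2)^n$ ways to place the nonzero weights. The chain rule gives the $C^1$ bound. It also shows that $u$ and $\nabla u$ are $(nB)^C$-Lipschitz in the weights, as in [1, Section 5]. Round the weights towards zero on a grid of spacing $\eta(nB)^{-C}$. ∎

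The next lemma allows us to carry out all constructions with $\tanh$.

**Lemma 2.2.** *Let $n\ge4$. Consider a tanh network of depth $\mathcal D$ with at most $n/2$ nonzero weights, those of the first layer bounded by $B/2$ and the others by $B/n$. It belongs to $\mathcal P$ for either activation.*

*Proof.* For the logistic function, $\tanh y=2\rho(2y)-1$. This substitution doubles the first-layer weights. In later layers it multiplies matrix entries by at most $4$, and replaces a bias $b$ by $b-\sum_ja_j$ or twice that, where the $a_j$ are the incoming weights. The number of nonzero weights at most doubles. ∎

## 3. Deep Ritz Method and Error Decomposition

Let $\Omega\subset[0,1]^d$ be a domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Let $w\in L^\infty(\Omega)$ with $w\ge c_w>0$, and let $f\in L^2(\Omega)$. The problem
$$-\Delta u+wu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma$$
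has a unique solution $u_D\in H^2(\Omega)$, and $\|u_D\|_{H^2}\le C\|f\|_{L^2}$. If $f\in L^\infty$, then $\|u_D\|_{C^1(\bar\Omega)}\le C\|f\|_{L^\infty}$ [16, Chapters 8 and 9]. We write
$$\sigma=-\partial_\nu u_D$$
for the flux.

We fix an integer $s\ge2$ with $u_D\in H^s(\Omega)$; the choice $s=2$ is always possible. Constants $c,C>0$ may depend on $\Omega$, $\mathcal D$, $A$, $s$, $w$, a bound for $\|u_D\|_{H^s}$, and the fixed quantities named in a statement. They never depend on $n,M,B,\beta$ or the tolerance $\tau$ below. We assume throughout that $n$ exceeds a constant of the same kind.

Let $\|\cdot\|$ be the $H^1(\Omega)$ norm, and let $\|u\|_a^2=\int_\Omega(|\nabla u|^2+wu^2)$. These norms are equivalent. Let $P$ be normalized surface measure on $\Gamma$, with norms $|\cdot|_p$. Let $P_M$ be the empirical measure of independent samples $Y_1,\dots,Y_M\sim P$. The loss is
$$\mathcal L_M(u)=\mathcal I(u)+\frac{|\Gamma|}{2\beta}P_Mu^2,\qquad \mathcal I(u)=\tfrac12\|u\|_a^2-\int_\Omega fu .$$
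We call $\hat u\in\mathcal P$ a *$\tau$-minimizer* if $\mathcal L_M(\hat u)\le\inf_{\mathcal P}\mathcal L_M+\tau$, where $0\le\tau\le1$.

Extend $\nu$ smoothly to $\bar\Omega$ and put $\varphi=-\nu\cdot\nabla u_D$. Then $\|\varphi\|_{H^{s-1}}\le C$, and $\varphi$ has trace $\sigma$. For a network $u$, put
$$v_u=u-u_D-\beta\varphi,\qquad\text{so that } v_u=u-\beta\sigma\text{ on }\Gamma .$$
The next identity is a sampled version of the completion of the square in [9] and [1, Section 3].

**Lemma 3.1.** *Up to additive terms independent of $u$, the loss $\mathcal L_M$ equals each of*
$$J_0(u)=\tfrac12\|u-u_D\|_a^2+|\Gamma|\Big(\frac{P_Mu^2}{2\beta}-P(\sigma u)\Big),$$
$$J(u)=\tfrac12\|u-u_D\|_a^2+|\Gamma|\Big(\frac{P_Mv_u^2}{2\beta}+(P_M-P)(\sigma v_u)\Big).$$
*Moreover,*
$$J_0(u)=J(u)+|\Gamma|\beta\big(\tfrac12P_M\sigma^2-P\sigma^2\big),\qquad J_0(u)\ge-C\|u-u_D\|. \tag{3.1}$$

*Proof.* Green's formula gives $\mathcal I(u)-\mathcal I(u_D)=\frac12\|u-u_D\|_a^2-|\Gamma|P(\sigma u)$. Hence $J_0=\mathcal L_M-\mathcal I(u_D)$. Substituting $u=v_u+\beta\sigma$ on $\Gamma$ gives the identity in (3.1). The inequality follows from the trace theorem, since $u=u-u_D$ on $\Gamma$. ∎

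In [1], $\mathcal I$ is also replaced by its average $\widehat{\mathcal I}$ over $N$ uniform interior samples. This can be absorbed into $\tau$.

**Lemma 3.2.** *Assume (H), $f\in L^\infty$ and $N\ge n^{4\mathcal D(A+1)+6A+2}$. With probability at least $1-1/n$, every network that minimizes the fully sampled loss up to an error $\mathcal E_{opt}$ is a $\tau$-minimizer with $\tau=\mathcal E_{opt}+2n^{-3A}$.*

*Proof.* By Lemma 2.1, the integrand of $\mathcal I$ is bounded by $Cn^{2\mathcal D(A+1)}$. Apply Hoeffding's inequality on a net whose radius is a sufficiently large negative power of $n$. With the stated probability,
$$\sup_{\mathcal P}|\widehat{\mathcal I}-\mathcal I|\le Cn^{2\mathcal D(A+1)}(n\log n/N)^{1/2}+\tfrac12n^{-3A}\le n^{-3A}.\qquad∎$$

We shall use the following standard facts. For $x\in\Gamma$ and $\varrho\le1$, we have $P(B(x,\varrho))\asymp\varrho^{d-1}$. With $q=\frac{2(d-1)}{d-2}$, the trace theorems [17, 18] give
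$$|v|_q^2+\iint\frac{|v(x)-v(y)|^2}{|x-y|^d}\,dP\,dP\le C\|v\|^2,\qquad |v|_2^2\le C\|v\|_{L^2(\Omega)}\|v\|. \tag{3.2}$$
For a fixed set $E\subset\Gamma$ and $y>0$, the Chernoff bounds [19] are
$$\Pr\{P_M(E)<P(E)/2\}\le e^{-MP(E)/8},\qquad \Pr\{P_M(E)\ge y\}\le\big(eP(E)/y\big)^{My}. \tag{3.3}$$
For a fixed bounded function $h$, Bernstein's inequality [19] states that, with probability at least $1-2e^{-y}$,
$$|(P_M-P)h|\le(2yPh^2/M)^{1/2}+2y|h|_\infty/M. \tag{3.4}$$

Finally, (H) implies
$$r^{d-1}=n/M,\qquad r^{d/2-1}\log n\le1, \tag{3.5}$$
because $\frac{d-2}{2(d-1)}\ge\frac14$. Given a level $S\ge1$, we split the flux as $\sigma=\sigma_1+\sigma_2$, where $\sigma_1=\sigma\mathbf 1_{\{|\sigma|\le S\}}$.

## 4. Approximation Error

We need one network that is accurate both in $H^1(\Omega)$ and in $L^2(\Gamma)$. The tools are known: finite differences of the activation [13, 14] and Poisson summation [15]. Put
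$$\mathcal E_{app}=n^{-(2s-2)/d}+\beta^{-1}n^{-(2s-1)/d},\qquad G(y)=\tanh(y+1)-\tanh(y-1).$$

**Theorem 4.1.** *Let $b\in\{0,\beta\}$. There is a tanh network $\tilde u$ of depth $\mathcal D$, with at most $n/4$ nonzero weights bounded by $Cn$, such that $g=\tilde u-u_D-b\varphi$ satisfies*
$$\|g\|^2+\beta^{-1}|g|_2^2\le C(b^2+\mathcal E_{app}).$$

*Proof.* Let $k=\lfloor cn^{1/d}\rfloor$, with $c$ small. Extend $u_D+b\varphi$ to a $2\pi$-periodic function by a Sobolev extension operator and a cutoff. Let $T$ be its Fourier sum over the frequencies in $[-k,k]^d$. Then
$$\|T-u_D-b\varphi\|_{H^j(\Omega)}\le Ck^{j-s}(1+bk),\qquad j=0,1.$$
By the second inequality in (3.2), the required quantity with $T$ in place of $\tilde u$ is at most
$$C\big(k^{2-2s}+\beta^{-1}k^{1-2s}+b^2k^{4-2s}+bk^{3-2s}\big)\le C(b^2+\mathcal E_{app}).$$
Here we used $bk^{3-2s}\le b^2+k^{2-2s}$. It remains to approximate $T$ within $Ck^{-s}$ in $C^1([0,1]^d)$. The function $T$ is a sum of $O(k^d)$ terms. Each is a bounded coefficient times a product of $d$ factors $\cos(jx_i)$ or $\sin(jx_i)$, with $0\le j\le k$.

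*The factors.* The Fourier transform $\hat G(\omega)=2\pi\sin\omega/\sinh(\pi\omega/2)$ is bounded below on $[0,1]$ and decays exponentially. Poisson summation gives
$$\Delta\sum_{l\in\mathbb Z}e^{i\omega l\Delta}G(y-l\Delta)=\sum_{l\in\mathbb Z}\hat G(\omega+2\pi l/\Delta)\,e^{i(\omega+2\pi l/\Delta)y}.$$
Take $\Delta=k^{-1/2}$, $y=kx_i$ and $\omega=j/k$. Keep the terms $|l\Delta|\le2k$ on the left and the term $l=0$ on the right. Every factor is then approximated in $C^1[0,1]$, within $Ce^{-c\sqrt k}$, by a combination with bounded coefficients of $O(k^{3/2})$ neurons. These neurons do not depend on $j$.

*Powers.* Let $m=s+d+1$ and $j\in\{1,d\}$. Choose $y_0$ with $\tanh^{(j)}(y_0)\ne0$. Solve the Vandermonde system $\sum_{l=0}^{j+m-1}\alpha_ll^i=\delta_{ij}$ for $0\le i<j+m$. Taylor's formula gives, in $C^1$ on bounded sets,
$$\frac{j!\,k^j}{\tanh^{(j)}(y_0)}\sum_l\alpha_l\tanh(y_0+ly/k)=y^j+O(k^{-m}).$$
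By polarization, $y_1\cdots y_d$ is a combination of $d$-th powers of linear forms. So both the identity and the $d$-fold product are approximated within $O(k^{-m})$ by blocks of $O(1)$ neurons with weights $O(k^d)$.

*Assembly.* Layer $1$ holds the $O(k^{3/2})$ neurons of the first step. Layers $2,\dots,\mathcal D-2$ carry the $O(k)$ factors by identity blocks, at a cost of $O(k^{5/2})$ weights. Layer $\mathcal D-1$ holds one product block for each term of $T$. Since $d\ge3$, there are $O(k^d)$ nonzero weights in total, each of size $O(k^d)$. The $C^1$ error is $O(k^{d+1-m})=O(k^{-s})$. ∎

**Corollary 4.2.** *Assume (H). Take $\tilde u$ from Theorem 4.1 with $b=\beta$, and put*
$$X=\|\tilde u-u_D\|_a^2+|\Gamma|\big(\beta^{-1}P_Mg^2+|(P_M-P)(\sigma g)|\big).$$
*Then $\inf_{\mathcal P}J\le X$. For every $S\ge1$,*
$$\mathbb EX\le C\big(\beta^2+\mathcal E_{app}+\beta S^2/M+\beta P\sigma_2^2\big).$$

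*Proof.* We have $\tilde u\in\mathcal P$ by Lemma 2.2, and $g=v_{\tilde u}$, so $J(\tilde u)\le X$. Furthermore,
$$\mathbb E|(P_M-P)(\sigma g)|\le SM^{-1/2}|g|_2+2P|\sigma_2g|\le 2\beta^{-1}|g|_2^2+\beta S^2/M+\beta P\sigma_2^2.$$
Now apply Theorem 4.1. ∎

## 5. Statistical Error

Throughout this section we assume (H). We first bound how much any network can gain from the sampling. We then construct a network that attains this gain.

### 5.1 An upper bound for the gain

**Lemma 5.1 (sampled trace inequality).** *Fix $C_0\ge1$ and put $\kappa=C_0n\log n$. Let $t>0$. Let $V\subset H^1(\Omega)$ be a finite set with $\log|V|\le\kappa$ and $\|v\|\le2^nt$ for all $v\in V$. With probability at least $1-e^{-c\sqrt n}$, every $v\in V$ satisfies*
$$P(|v|-2t)_+\le16\,P_M\big(|v|\mathbf 1_{\{|v|>t\}}\big)+Cr^{d/2}\|v\|.$$

*Proof.* For $j\ge0$, put
$$t_j=2^jt,\qquad p_j=P\{|v|>2t_j\},\qquad \hat p_j=P_M\{|v|>t_j\}.$$
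We bound $p_j$ in three ways. First, (3.2) and Chebyshev's inequality give
$$p_j\le C(\|v\|/t_j)^q. \tag{5.1}$$
Second, apply (3.3) to those sets $\{|v|>2t_j\}$ with $p_j\ge16\kappa/M$. Outside an event of probability $(2n+1)e^{-\kappa}$, we obtain
$$p_j\le2\hat p_j+16\kappa/M\qquad(v\in V,\ j\le2n). \tag{5.2}$$

The third bound removes the logarithm in $\kappa$. Put
$$\ell=r\,n^{-\frac1{2(d-1)}},\qquad\Lambda=n^{\frac1{4(d-1)}}.$$
Partition $\Gamma$ into the Voronoi cells $Q$ of a maximal $\ell$-separated subset. Each cell has diameter at most $2\ell$, and $P(Q)\ge c\ell^{d-1}=c\sqrt n/M$. By (3.3), outside an event of probability $CMe^{-c\sqrt n}$, every cell satisfies $P_M(Q)\ge P(Q)/2$.

Fix $v$ and $j\le2n$. Call $Q$ *full* if $P(Q\cap\{|v|\le t_j\})\le P(Q)/\Lambda$. Let $U$ be the union of the full cells, and let $W=U\cap\{|v|\le t_j\}$. These sets do not depend on the samples, and $P(W)\le P(U)/\Lambda$. If $P(U)\ge C_1n/M$, then (3.3) gives
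$$\Pr\{P_M(W)\ge P(U)/4\}\le(4e/\Lambda)^{C_1n/4}\le e^{-2\kappa}.$$
The last step holds for a large constant $C_1$, because $\log(\Lambda/4e)\ge c\log n$. We exclude these events for all $v$ and $j\le2n$. Then either $P(U)<C_1n/M$, or
$$\hat p_j\ge P_M(U)-P_M(W)\ge P(U)/4 .$$
In both cases, $P(U)\le4\hat p_j+C_1n/M$.

Now let $Q$ be a cell that is not full. Restrict the double integral in (3.2) to $x,y\in Q$ with $|v(x)|>2t_j$ and $|v(y)|\le t_j$. This part is at least
$$t_j^2(2\ell)^{-d}\,\frac{P(Q)}\Lambda\,P(Q\cap\{|v|>2t_j\})\ge\frac{c\,t_j^2}{\Lambda\ell}\,P(Q\cap\{|v|>2t_j\}).$$
Summing over these cells and adding the bound for $P(U)$, we find
$$p_j\le4\hat p_j+C_1n/M+C\Lambda\ell\|v\|^2/t_j^2\qquad(v\in V,\ j\le2n). \tag{5.3}$$

Together, (5.1)–(5.3) give
$$(p_j-4\hat p_j)_+\le C\min\Big\{\frac nM,\frac{\|v\|^q}{t_j^q}\Big\}+C\min\Big\{\frac\kappa M,\frac{\Lambda\ell\|v\|^2}{t_j^2}\Big\}.$$
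For $j>2n$ the same inequality follows from (5.1) alone, since then $(\|v\|/t_j)^q\le2^{-n}\le n/M$.

For $p>1$ and $a,b>0$, summing two geometric series gives $\sum_jt_j\min\{a,(b/t_j)^p\}\le C_p\,b\,a^{1-1/p}$. Therefore
$$\sum_jt_j(p_j-4\hat p_j)_+\le C\|v\|\Big[(n/M)^{1-1/q}+(\Lambda\ell\kappa/M)^{1/2}\Big]\le Cr^{d/2}\|v\|.$$
Here we used $(d-1)(1-1/q)=d/2$ and $\Lambda\ell\log n\le r$. The lemma now follows from the pointwise inequalities
$$(|v|-2t)_+\le\sum_j2t_j\mathbf 1_{\{|v|>2t_j\}},\qquad\sum_jt_j\mathbf 1_{\{|v|>t_j\}}\le2|v|\mathbf 1_{\{|v|>t\}}.\qquad∎$$

**Theorem 5.2.** *Let $S\ge1$ and $q'=q/(q-1)$. With probability at least $1-M^{-2}$, every $u\in\mathcal P$ satisfies*
$$J(u)\ge\tfrac12\|u-u_D\|_a^2-C\big(Sr^{d/2}+|\sigma_2|_{q'}\big)\big(\|u-u_D\|+\beta\big)-C\beta S^2r^{d-1}\log n-|\Gamma|\beta P_M\sigma_2^2 .$$

*Proof.* Take the net of Lemma 2.1 with $\eta=n^{-2A}\le\beta/M$. Let $V$ consist of the functions $v_u$ with $u$ in this net, and let $t=272\beta S$. Then $\|v\|\le n^C\le2^nt$ on $V$, so Lemma 5.1 applies.

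For $v\in V$, let $\bar v$ be the truncation of $v$ to $[-2t,2t]$. Then $|v-\bar v|=(|v|-2t)_+$ and $|v|\mathbf 1_{\{|v|>t\}}\le v^2/t$. Hence
$$|(P_M-P)(\sigma_1(v-\bar v))|\le\frac{17S}tP_Mv^2+CSr^{d/2}\|v\|=\frac{P_Mv^2}{16\beta}+CSr^{d/2}\|v\|.$$

Next apply (3.4) with $y=2\kappa$ to $\bar v^2$ and to $\sigma_1\bar v$, for all $v\in V$. The total probability of all excluded events is at most $M^{-2}$. Since $P\bar v^4\le4t^2P\bar v^2$, the first application gives $P\bar v^2\le2P_Mv^2+Ct^2\kappa/M$. The second then gives
$$|(P_M-P)(\sigma_1\bar v)|\le CS\Big(\frac{\kappa P_Mv^2}M\Big)^{1/2}+\frac{CSt\kappa}M\le\frac{P_Mv^2}{16\beta}+\frac{C\beta S^2\kappa}M.$$

For an arbitrary $u\in\mathcal P$, choose $v\in V$ with $\|v-v_u\|_{C^1}\le\eta$. Then $P_Mv^2\le2P_Mv_u^2+2\eta^2$, and the last two displays yield
$$|(P_M-P)(\sigma_1v_u)|\le\frac{P_Mv_u^2}{4\beta}+CSr^{d/2}\|v_u\|+C\beta S^2r^{d-1}\log n.$$
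For the remaining part of the flux we have
$$\frac{P_Mv_u^2}{4\beta}+P_M(\sigma_2v_u)\ge-\beta P_M\sigma_2^2,\qquad|P(\sigma_2v_u)|\le C|\sigma_2|_{q'}\|v_u\|.$$
Insert these bounds in the definition of $J$, and use $\|v_u\|\le\|u-u_D\|+C\beta$. ∎

### 5.2 A network that detaches from the boundary

Put $K=\log^2n$. Then $e^{-K}$ is smaller than every fixed negative power of $n$.

**Lemma 5.3.** *There is $L=L(d)\ge1$ with the following property. Let $x_0\in\Gamma$ and $n^{-A}\le\varrho\le1$, and suppose that $m\le n$ samples lie in $B(x_0,L\varrho)$. Then there is a tanh network $\psi$ of depth $\mathcal D$ such that:*

1. *$\psi$ has at most $C(m+1)$ nonzero weights. They are bounded by $Cn^2K^4/\varrho$ in the first layer and by $CnK^2$ elsewhere.*
2. *$|\psi|\le Ce^{-K}$ at every sample and outside $B(x_0,L\varrho)$. Moreover, $\psi\ge-Ce^{-K}$ everywhere.*
3. *$P\psi_+\ge c\varrho^{d-1}$ and $\|\psi\|\le C\varrho^{d/2-1}$.*

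*Proof.* The function $G$ is even and positive, tends to $0$ at infinity, and has $G'<0$ on $(0,\infty)$. Define
$$p(x)=1-4\sum_{i=1}^d\Big(1-\frac{G(x_i)}{G(0)}\Big).$$
Both $p$ and $\nabla p$ are bounded, and $p(0)=1$. There are constants $c_1,L$ such that $p\ge\frac12$ on $B(0,c_1)$ and $p\le-1$ outside $B(0,L)$. The only critical point of $p$ is the origin, so $0$ is a regular value. Consequently $|\{x\in B(0,L):|p(x)|\le\lambda\}|\le C\lambda$, and
$$\int_{B(0,L)}e^{-2K^2|p|}\,dx\le CK^{-2}. \tag{5.4}$$

Let $y_1,\dots,y_m$ be the samples in $B(x_0,L\varrho)$. Put $h=\varrho n^{-2}K^{-4}$ and $\Theta=(1+\tanh)/2$, and define
$$p_0(x)=p\Big(\frac{x-x_0}\varrho\Big),\qquad p_j(x)=p\Big(\frac{x-y_j}h\Big)\quad(1\le j\le m),$$
$$z=K\Big[\Theta(-K^2p_0)+\sum_{j=1}^m\Theta(Kp_j)\Big],\qquad\psi=\tanh(z+\tanh p_0)-\tanh z.$$
This is a network of depth four that satisfies 1. For $\mathcal D>4$, apply $\tanh$ to it $\mathcal D-4$ more times. Since $\tanh$ is odd, increasing and $1$-Lipschitz, this preserves 2 and 3. So we may assume $\mathcal D=4$.

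We have $z\ge0$, and $\psi$ has the sign of $p_0$. By the mean value theorem,
$$|\psi|\le Ce^{-2z},\qquad|\nabla\psi|\le Ce^{-2z}\big(|\nabla p_0|+|p_0||\nabla z|\big). \tag{5.5}$$
At each $y_j$, and wherever $p_0\le0$, we have $z\ge K/2$. This proves 2.

On $B(x_0,c_1\varrho)\setminus\bigcup_jB(y_j,Lh)$ we have $p_0\ge\frac12$ and $z\le K(e^{-K^2}+me^{-2K})\le1$. Thus $\psi\ge c$ there. The removed balls have total $P$-measure at most $Cnh^{d-1}=o(\varrho^{d-1})$. Hence $P\psi_+\ge c\varrho^{d-1}$.

It remains to bound $\|\psi\|$. Outside $B(x_0,L\varrho)$, (5.5) gives $|\psi|+|\nabla\psi|\le n^Ce^{-K}$. Inside this ball, $|\psi|\le2$. Using $|y|\Theta'(y)\le Ce^{-|y|}$ and $\Theta'(y)\le2e^{-2|y|}$, we also get
$$|\nabla\psi|\le\frac C\varrho+\frac{CK}\varrho e^{-K^2|p_0|}+\frac{CK^2}h\sum_{j=1}^m\mathbf 1_{B(y_j,Lh)}+n^Ce^{-K}.$$
On the ball, the first term has $L^2$ norm at most $C\varrho^{d/2-1}$. By (5.4), so does the second. The third has norm at most
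$$CnK^2h^{d/2-1}\le CnK^2(h/\varrho)^{1/2}\varrho^{d/2-1}=C\varrho^{d/2-1},$$
where we used $d\ge3$. This proves 3. ∎

**Theorem 5.4.** *Fix $\gamma\in(0,1]$, and let $1\le S\le M^{1/2}$. Suppose that, for some $x_0\in\Gamma$,*
$$|\sigma|\le S\ \text{ on }\Gamma,\qquad\sigma\ge\gamma S\ \text{ on }\Gamma\cap B(x_0,\gamma r). \tag{5.6}$$
*Then $\inf_{\mathcal P}J\le X-cS^2r^d$ with probability at least $1-e^{-cn}$.*

*Proof.* Let $\varrho=\gamma'r$, where $\gamma'\le\gamma/L$ is a small constant. The expected number of samples in $B(x_0,L\varrho)$ is at most $C(L\gamma')^{d-1}n$. By (3.3), for small $\gamma'$ the network $\psi$ of Lemma 5.3 has at most $n/4$ nonzero weights, except with probability $e^{-cn}$.

Let $a=\theta S\varrho$ with $0<\theta\le1$, and consider $\tilde u+a\psi$. Its first-layer weights are at most $Cn^{3/2}M^{1/2}K^4\le B/2$. Its other weights are at most $C(nK^2+M^{1/2})\le B/n$. So it belongs to $\mathcal P$ by Lemma 2.2.

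Since $v_{\tilde u+a\psi}=g+a\psi$, the inequality $(x+y)^2\le2x^2+2y^2$ gives
$$J(\tilde u+a\psi)\le X+a^2\|\psi\|_a^2+|\Gamma|\Big(\frac{a^2}\beta P_M\psi^2+aP_M(\sigma\psi)-aP(\sigma\psi)\Big).$$
By Lemma 5.3, the two empirical terms are $O(n^Ce^{-K})$. By the same lemma and (5.6), $P(\sigma\psi)\ge c\gamma S\varrho^{d-1}-CSe^{-K}$. Hence
$$J(\tilde u+a\psi)\le X+(C\theta^2-c\gamma\theta)S^2\varrho^d+n^Ce^{-K}.$$
Choose $\theta$ to be a small constant. ∎

Comparing Theorems 5.2 and 5.4 turns this gain in energy into an error of every minimizer.

**Corollary 5.5.** *Under the assumptions of Theorem 5.4, let $\delta\in(0,1)$. There is $c_*\in(0,1)$ with the following property. If*
$$\beta^2+\mathcal E_{app}+\tau\le c_*S^2r^d\qquad\text{and}\qquad\beta\log n\le c_*r,$$
*then, with probability at least $1-\delta$, every $\tau$-minimizer satisfies $\|\hat u-u_D\|\ge cSr^{d/2}$.*

*Proof.* Here $\sigma_2=0$. With probability at least $1-\delta$, the conclusions of Theorems 5.2 and 5.4 hold and $X\le2\,\mathbb EX/\delta$. On this event, $J(\hat u)\le\inf_{\mathcal P}J+\tau$ and Corollary 4.2 give
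$$cS^2r^d\le CSr^{d/2}\big(\|\hat u-u_D\|+\beta\big)+C\beta S^2r^{d-1}\log n+\frac C\delta\Big(\beta^2+\mathcal E_{app}+\frac{\beta S^2}M\Big)+\tau.$$
Since $1/M\le r^{d-1}$, the terms on the right that do not contain $\hat u$ sum to at most $C\delta^{-1}c_*^{1/2}S^2r^d$. Take $c_*$ small. ∎

## 6. Convergence Rate for the Ritz Method

Recall that $r^d=(n/M)^{d/(d-1)}$. Suprema over $\hat u$ are taken over all $\tau$-minimizers.

**Theorem 6.1.** *Assume (H), and let $f\in L^\infty(\Omega)$.*

*(1) We have*
$$\mathbb E\sup_{\hat u}\|\hat u-u_D\|^2\le C\big(\beta^2+r^d+\mathcal E_{app}+\tau\big),$$
*where $C$ may also depend on $\|f\|_{L^\infty}$.*

*(2) Suppose $\sigma\not\equiv0$, and let $\delta\in(0,1)$. There is $c>0$, depending also on $f$ and $\delta$, with the following property. If $\mathcal E_{app}+\tau\le c(\beta^2+r^d)$, then with probability at least $1-\delta$ every $\tau$-minimizer satisfies*
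$$\|\hat u-u_D\|^2\ge c\big(\beta^2+r^d\big).$$

*If $u_D\in C^\infty(\bar\Omega)$, the term $\mathcal E_{app}$ can be deleted from both parts.*

**Theorem 6.2.** *Assume (H), and take $s=2$.*

*(1) Uniformly over $\|f\|_{L^2}\le1$,*
$$\mathbb E\sup_{\hat u}\|\hat u-u_D\|^2\le C\big(r^2+\beta^2\log^2n+\mathcal E_{app}+\tau\big).$$

*(2) For each $\delta\in(0,1)$ there is $c>0$ with the following property. If $\beta^2\log^2n+\mathcal E_{app}+\tau\le cr^2$, then there is $f$ with $\|f\|_{L^2}\le1$ for which, with probability at least $1-\delta$, every $\tau$-minimizer satisfies $\|\hat u-u_D\|\ge cr$.*

*Proof of the upper bounds.* Since $\mathcal L_M(\hat u)\le\mathcal L_M(0)+\tau\le1$, we always have $\|\hat u-u_D\|\le C$. The exceptional event of Theorem 5.2 therefore contributes at most $CM^{-2}\le Cr^d$ to the expectation.

Outside that event, combine Theorem 5.2 with $J(\hat u)\le X+\tau$ and Young's inequality. Taking expectations and using Corollary 4.2, we obtain
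$$\mathbb E\sup_{\hat u}\|\hat u-u_D\|^2\le C\big(S^2r^d+|\sigma_2|_{q'}^2+\beta S^2r^{d-1}\log n+\beta P\sigma_2^2+\beta^2+\mathcal E_{app}+\tau\big). \tag{6.1}$$

For bounded $f$, take $S=\max\{1,|\sigma|_\infty\}$, so that $\sigma_2=0$. By (3.5), $\beta r^{d-1}\log n\le\beta r^{d/2}\le\beta^2+r^d$. This proves Theorem 6.1(1).

For $\|f\|_{L^2}\le1$, (3.2) applied to $\varphi$ gives $|\sigma|_q\le C$. Take $S=r^{1-d/2}$, so that $S^2r^d=r^2$ and $S^{2-q}=r$. Then
$$P\sigma_2^2\le S^{2-q}|\sigma|_q^q\le Cr,\qquad|\sigma_2|_{q'}\le\big(S^{q'-q}|\sigma|_q^q\big)^{1/q'}\le CS^{2-q}=Cr.$$
Also $\beta S^2r^{d-1}\log n=\beta r\log n\le r^2+\beta^2\log^2n$. So (6.1) gives Theorem 6.2(1). ∎

*Proof of Theorem 6.1(2) and of the last assertion.* The flux is continuous. Replacing $(f,u)$ by $(-f,-u)$ if necessary, we may assume that it is positive somewhere. Then (5.6) holds with $S=\max\{1,|\sigma|_\infty\}$ and a constant $\gamma$. Let $c_*$ be given by Corollary 5.5.

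Suppose first that $\beta\le\frac12c_*r^{d/2}$. Then $\beta\log n\le c_*r$ by (3.5). If $c\le c_*/4$, both conditions of Corollary 5.5 hold. It gives an error of at least a constant times $r^{d/2}$, which is the claim in this case.

Suppose next that $\beta>\frac12c_*r^{d/2}$. Then $\mathcal E_{app}+\tau\le C\beta^2$. By Markov's inequality and (3.4), with probability at least $1-\delta$ we have both
$$X+\tau\le C\delta^{-1}(\beta^2+\beta/M)=o(\beta)\qquad\text{and}\qquad P_M\sigma^2\le\tfrac32P\sigma^2.$$
On this event, (3.1) gives
$$-C\|\hat u-u_D\|\le J_0(\hat u)\le X+\tau-\tfrac14|\Gamma|\beta P\sigma^2\le-c\beta.$$
This is the claim in the second case.

Finally, if $u_D$ is smooth, fix $s$ so large that $\mathcal E_{app}\le n^{-3A}=o(\beta^2)$. ∎

*Proof of Theorem 6.2(2).* Fix a smooth function $\zeta$ with $\zeta=0$ and $-\partial_\nu\zeta=1$ on $\Gamma$. Fix $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,\frac12)$. For $x_0\in\Gamma$ and $S=r^{1-d/2}\le M^{1/2}$, put
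$$u_D(x)=c_0S\,\zeta(x)\,\chi\Big(\frac{x-x_0}r\Big),\qquad f=-\Delta u_D+wu_D .$$
Since $|\zeta|\le Cr$ on the support, $\|u_D\|_{H^2}\le Cc_0Sr^{d/2-1}=Cc_0$. Thus $\|f\|_{L^2}\le1$ for a small constant $c_0\le\frac12$. The flux is $c_0S\chi((\cdot-x_0)/r)$, so (5.6) holds with $\gamma=c_0$. Since $Sr^{d/2}=r$, Corollary 5.5 gives the result. ∎

**Corollary 6.3.** *Let $\epsilon>0$ be small and let $\tau\le\epsilon^2$.*

*(1) Take*
$$\mathcal D=4,\qquad n=\lceil\epsilon^{-d}\rceil,\qquad B=n^4,\qquad\beta=\epsilon,\qquad M=\lceil\epsilon^{-(d+2-2/d)}\rceil.$$
*Then $\mathbb E\sup_{\hat u}\|\hat u-u_D\|\le C\epsilon$ for all $\|f\|_{L^\infty}\le1$.*

*(2) Fix $\mathcal D$ and $A$, and let $n,B,\beta,M$ satisfy (H). Suppose that for every $\|f\|_{L^\infty}\le1$, with probability at least $\frac12$, some $\tau$-minimizer has error at most $\epsilon$. Then*
$$M\ge c\,\epsilon^{-(d+2-2/d)}/\log(1/\epsilon).$$

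*Proof.* (1) Condition (H) holds with $A=4$. With $s=2$, each term in Theorem 6.1(1) is $O(\epsilon^2)$.

(2) We first bound $n$ by the usual packing argument. Choose at least $ch^{-d}$ disjoint balls $B(x_i,h)\subset\Omega$, and consider
$$c_0h^2\sum_i\omega_i\,\chi\Big(\frac{x-x_i}h\Big),\qquad\omega_i\in\{0,1\}.$$
For small $c_0$, these functions are solutions with $\|f\|_{L^\infty}\le1$. By the Varshamov–Gilbert bound, $\exp(ch^{-d})$ of them have mutual $H^1$ distance at least $ch$. This distance is at least $5\epsilon$ when $h$ is a large multiple of $\epsilon$. Each of them lies within $\epsilon$ of $\mathcal P$, so Lemma 2.1 gives $n\log(n/\epsilon)\ge c\epsilon^{-d}$. Hence $n\ge c\epsilon^{-d}/\log(1/\epsilon)$.

Now take the smooth solution $u_D=c_0\zeta$, whose source is bounded by $1$ for small $c_0$. Apply Theorem 6.1(2) with $\delta=\frac14$. If $r^d\ge2\epsilon^2/c$, then with probability at least $\frac34$ every $\tau$-minimizer has error larger than $\epsilon$. This contradicts the assumption. Hence $r^d\le C\epsilon^2$, that is, $M\ge cn\epsilon^{-2(d-1)/d}$. ∎

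**Remark 6.1.** For the Dirichlet problem, [1] prescribes
$$\beta\asymp\epsilon,\qquad n\asymp\epsilon^{-5d/(2-2\mu)},\qquad B\asymp n^{(9d+8)/(2d)},$$
and a depth of order $\log(d+1)$, which we take to be at least four. Then (H) holds with $A=6$ for $n\log^4n\le M\le n^{5/2}$, and $\mathcal E_{app}=o(\epsilon^2)$ with $s=2$. For every bounded $f$ with $\sigma\not\equiv0$, Theorem 6.1 shows that the global minimizers have error of order $\epsilon+(n/M)^{d/(2(d-1))}$. In this range, accuracy $O(\epsilon)$ is therefore reached exactly when $M\gtrsim n\epsilon^{-2(d-1)/d}$. By Lemma 3.2, this remains true in probability for the fully sampled loss, with $N=\epsilon^{-Cd\log(d+1)/(1-\mu)}$ interior points and $C$ large.

**Remark 6.2.** A cruder lower bound holds without the condition $M\ge n\log^4n$. Let $u_D$ be smooth with $\sigma\not\equiv0$. Replace the second condition in (H) by $n^2\max\{n,M\}\le B\le n^A$, and put $r_*=\min\{1,r\}$. Repeat the construction of Theorem 5.4 with $\varrho=\gamma'r_*$, taking $\tilde u$ from Theorem 4.1 with $b=0$ and $s$ large. Then
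$$J_0(\tilde u+a\psi)\le\|g\|_a^2+C\beta^{-1}P_Mg^2+C|g|_2-cr_*^d .$$
The first three terms have expectation $o(r_*^d)$. By (3.1), with probability tending to one, every global minimizer has error at least $cr_*^d$. In particular, the error stays bounded away from zero when $M\le n$.

## 7. Conclusions and Extensions

In dimension $d\ge3$ and under (H), sampling the Dirichlet penalty contributes an $H^1$ error of order $(n/M)^{d/(2(d-1))}$ for a bounded nonzero flux. In the worst case over $H^2$ solutions it contributes $(n/M)^{1/(d-1)}$. Both orders are attained whenever they dominate the other errors. The boundary sample size in [1] can thus be reduced to a power of $1/\epsilon$ whose exponent is linear in $d$. The weights that a network does not need for approximation are not harmless, since even for a fixed smooth solution the error grows with $n$.

Several questions remain. Our lower bounds concern global and nearly global minimizers, and do not say whether a gradient method finds them. The construction needs $d\ge3$ and polynomially large weights. We have not determined the order for Robin conditions with fixed $\beta$, or for Neumann conditions.
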